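\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}

\title[Polynomial-size networks can detect static arbitrage]{Neural networks of polynomial size can detect\\ model-free static arbitrage in large markets}
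\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neufeld and Sester proved that one neural network can output a nearly optimal static arbitrage strategy for all strikes and quotes, without a bound on its size. We determine the size when the market data are random with independent blocks. Consider $N$ options with arbitrary bounded payoffs that are Lipschitz in the strike. We construct a ReLU network with $N^{O(\eps^{-1}\log(1/\eps))}$ neurons whose strategy has a nonnegative payoff in every scenario and a price within $\eps N$ of the optimum, except on market data of probability $\exp(-N/\operatorname{polylog}N)$. This includes markets in which arbitrage detection is NP-hard. Two unconditional lower bounds show that the exponent of the size is optimal up to a constant, and that the exponent of the failure probability is optimal up to logarithms. The upper bound holds for a general class of convex semi-infinite programs. Its main ingredient converts a mean-square polynomial approximation of a H\"older map on a product space into a small circuit that errs on an almost exponentially small set.
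\end{abstract}

\maketitle

\section{Introduction}

A static arbitrage is a portfolio of options that has a negative price and a nonnegative payoff in every scenario. Finding one is a linear semi-infinite program, which has to be solved again whenever the quotes move.

For vanilla options this is tractable, see \cite{CRW}. For options on several assets, \cite{NPX} develop cutting-plane algorithms. However, \cite{BP} show that multi-asset price bounds are NP-hard to compute, and \cite{Wang} obtain hardness even when each option involves only two assets.

\cite{NS} propose to move the computation offline. They prove that a single neural network can map all strikes and quotes to a feasible and nearly optimal strategy, and they train such a network on market data. Universal approximation under constraints is also studied by \cite{BKK} for parametric optimization and by \cite{AFNO} for arbitrage-free call surfaces. The motivation in \cite{NS} is a market with many securities. Their proof, which combines Michael's selection theorem with universal approximation, gives no control of the size of the network. Small networks are known for particular optimization problems, see \cite{HS}, but they implement efficient algorithms, and here none is available.

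In this paper we show that polynomial size suffices for \emph{arbitrary} payoffs if one gives up an almost exponentially small set of market data. Let $N$ be the number of options, allow an error of $\eps$ per option in the price, and let the strikes and quotes consist of independent blocks of bounded size, for example one block per stock. Theorem~\ref{thm_upper} gives a network with
\[
\text{size at most } N^{\kappa},\qquad \text{failure probability at most } \exp\big(-N/(\log N)^{\kappa}\big),\qquad \kappa=C\eps^{-1}\log(1/\eps).
\]
Outside the failure set the strategy is exactly feasible. No probability measure is placed on the future scenarios. The network can be built from polynomially many solved instances, and it remains valid under every law within relative entropy $o(N/(\log N)^\kappa)$ of the training law. Theorem~\ref{thm_lower} shows that the order of $\kappa$ in the size cannot be improved, and that a failure probability below $2^{-N}$ requires exponential size.

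The closest earlier results concern approximation in mean square. Noise-stable functions on product spaces are close to polynomials of low degree, see \cite{LMN} and \cite{BOW}. For Lipschitz functions, \cite{HSSV} obtain networks of polynomial width, and \cite{BK} obtain sharp entropy and learning bounds. At fixed degree, a mean-square bound only guarantees a constant failure probability. This is of little use to a trader who applies the network many times and relies on each output being riskless. Lowering the failure probability is hard because the network cannot check its own output: checking feasibility is the intractable problem we started from.

Our main step is a substitute for this check. We fit a polynomial whose discrete Jacobian has small operator norm on average. We then prove that an efficient test, which only looks at this Jacobian, guarantees the accuracy of the polynomial up to an almost exponentially small set of exceptions (Lemma~\ref{lem_transport} and Corollary~\ref{cor_test}). Finally, the network alters a few of its inputs so that the test is passed.

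Several ingredients come from other work. Optimizers are averaged over random perturbations in \cite{Berthet}. Constrained polynomial regression followed by a local correction is used by \cite{LV} for robust classification. Lemma~\ref{lem_poly} follows the idea of Pisier's logarithmic bound on the $K$-convexity constant \citep[Chapter~2]{Pisier}. The coupling in Lemma~\ref{lem_transport} is that of \cite{Marton}, run in random order. Lemma~\ref{lem_repair} is a version of the tampering algorithm of \cite{MM}, see also \cite{EMM}. The lower bounds count networks as in \cite{GJ}.

The results are asymptotic in $N$, our networks are deep, and we have not optimized constants. Arbitrage of magnitude $o(N)$ is not covered. We also do not know whether the logarithms in the failure probability can be removed.

Section~\ref{sec_market} describes the market and states the main results. Section~\ref{sec_algo} presents the training algorithm. Section~\ref{sec_csip} contains the general theorems on convex semi-infinite programs and H\"older maps. Section~\ref{sec_proofs} contains the proofs.

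\section{Detection of static arbitrage strategies in large markets}\label{sec_market}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell^1$ norm. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsection{Setting}
We work in the market of \cite{NS}, with the options listed by one index. Let $\mathcal S$ be a nonempty set of future scenarios, called the prediction set. Option $i\in\{1,\dots,N\}$ has strike $K_i$, ask price $\pi_i^+$, bid price $\pi_i^-$, and payoff $\Psi_i(S,K_i)$ in scenario $S\in\mathcal S$. The \emph{market data} are $x=(K,\pi)\in[0,1]^{3N}$.

\begin{asu}[Assumption on the payoffs]\label{asu_payoff}
Each $\Psi_i$ maps $\mathcal S\times[0,1]$ to $[0,1]$ and is $1$-Lipschitz in the strike.
\end{asu}

Fix $\underline a\le0$. A strategy consists of cash $a\geq\underline a$ and of long and short positions $h=(h^+,h^-)\in[0,1]^{2N}$. Its payoff and its price are
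\[
\mathcal I_S(K,a,h)=a+\sum_{i=1}^N(h_i^+-h_i^-)\Psi_i(S,K_i),\qquad
f(\pi,a,h)=a+\sum_{i=1}^N(h_i^+\pi_i^+-h_i^-\pi_i^-).
\]
Let $\Gamma(K)$ be the set of strategies with $\mathcal I_S(K,a,h)\ge0$ for all $S\in\mathcal S$, and put
\[
V(K,\pi)=\inf_{(a,h)\in\Gamma(K)}f(\pi,a,h).
\]
A strategy in $\Gamma(K)$ with negative price is a \emph{model-free static arbitrage}, and $-V$ is the largest available magnitude of arbitrage.

\subsection*{Neural networks}
A neural network is an alternating composition of affine maps and the componentwise ReLU function $t\mapsto t^+$, beginning and ending with an affine map. Its \emph{size} is the number of hidden neurons. The depth and the real weights are unrestricted.

\begin{defn}[Accuracy]
A network $\NN:\R^{3N}\to\R^{1+2N}$ is \emph{$\eps$-accurate} at $x=(K,\pi)$ if
\begin{itemize}
\item[(i)] $\NN(x)\in\Gamma(K)$,
\item[(ii)] $f(\pi,\NN(x))\le V(K,\pi)+\eps N$.
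\end{itemize}
\end{defn}
At such a point the network outputs an arbitrage whenever one of magnitude greater than $\eps N$ exists.

\begin{defn}[Independent blocks]
A probability law on $[0,1]^n$ is \emph{$b$-independent} if the coordinates can be partitioned into independent blocks of at most $b$ coordinates each.
\end{defn}

\begin{rem}[On the setting]~
\begin{itemize}
\item[(i)] Assumption~\ref{asu_payoff} and the unit bounds on strikes, prices and positions are the assumptions of \cite{NS} after a change of units.
\item[(ii)] The law within a block is arbitrary, and every payoff may depend on all underlying assets. Drawing the option chains of several stocks independently from a data set, much as in the experiments of \cite{NS}, gives a $b$-independent law.
\item[(iii)] The scale $\eps N$ is that of a market in which a fixed fraction of the options is mispriced by a fixed amount. Under a $b$-independent law the number $V$ is concentrated on this scale. The difficulty lies in producing the strategy.
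\end{itemize}
\end{rem}

\subsection{Main results}
Our first result also allows the market to be in one of several unobserved regimes.

\begin{thm}[Networks of polynomial size can detect static arbitrage]\label{thm_upper}
Let $\eps\in(0,1/2)$, $b\in\N$, and $\kappa=C\eps^{-1}\log(1/\eps)$. There is $N_0=N_0(\eps,b)$ such that the following holds for $N\ge N_0$. Let Assumption~\ref{asu_payoff} hold, and let $\mu$ be a mixture of at most $N$ laws on $[0,1]^{3N}$, each of which is $b$-independent. Then there is a neural network $\NN$ of size at most $N^\kappa$ with
\[
\mu\big(\{x:\NN\text{ is not $\eps$-accurate at }x\}\big)\le\exp\Big(-\frac{N}{(\log N)^{\kappa}}\Big).
\]
\end{thm}

Because the failure set is so small, the law of the market data need not be known precisely. We write $\KL$ for relative entropy.

\begin{cor}[The same network works under dependent laws]\label{cor_robust}
The network from Theorem~\ref{thm_upper} satisfies, for every probability law $\nu$ on $[0,1]^{3N}$,
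\[
\nu\big(\{x:\NN\text{ is not $\eps$-accurate at }x\}\big)\le\big(\KL(\nu|\mu)+\log2\big)\frac{(\log N)^\kappa}{N}.
\]
\end{cor}

Our second result shows that both bounds in Theorem~\ref{thm_upper} are essentially optimal. It uses no assumption from complexity theory.

\begin{thm}[Smaller or safer networks do not exist]\label{thm_lower}
Let $\underline a=-N$. There are $\eps_0>0$ and, for each $N$, a $3$-independent law $\mu$ with the following properties.
\begin{itemize}
\item[(i)] Let $\eps\in(0,\eps_0)$. For all large $N$ there is a market satisfying Assumption~\ref{asu_payoff} in which every network of size at most $N^{c\eps^{-1}\log(1/\eps)}$ is $\eps$-accurate with $\mu$-probability at most $N^{-1/3}$.
\item[(ii)] For all large $N$ there is a market satisfying Assumption~\ref{asu_payoff} in which the following holds. If a network of size at most $e^{N/200}$ is $\frac1{20}$-accurate with $\mu$-probability at least $\frac12$, then its output lies outside $\Gamma(K)$ with $\mu$-probability at least $2^{-N}$.
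\end{itemize}
\end{thm}

Thus the size required for the hardest markets is $N^{\Theta(\eps^{-1}\log(1/\eps))}$. It is polynomial in $N$ for every fixed accuracy, but not jointly polynomial in $N$ and $1/\eps$.

\section{The training of an arbitrage detector}\label{sec_algo}

\subsection{Functions on finite product spaces}\label{sec_product}
Let $\Omega=\Omega_1\times\dots\times\Omega_d$ carry a product law $\bmu=\bmu_1\otimes\dots\otimes\bmu_d$ such that every point of every $\Omega_i$ has probability at least $\lambda$. In particular $|\Omega_i|\le1/\lambda$. We write $d_H$ for the Hamming distance and $\|\cdot\|_2$ for the norm of $L^2(\bmu)$. The operator $\E_i$ averages over coordinate $i$, and $\xi^{i\to\alpha}$ is the point $\xi$ with coordinate $i$ replaced by $\alpha$.

Every vector-valued function $p$ on $\Omega$ has an orthogonal decomposition $p=\sum_{I\subseteq\{1,\dots,d\}}p_I$, where $p_I$ depends only on $\xi_I$ and $\E_ip_I=0$ for $i\in I$ \citep[Chapter~8]{OD}. Put $p^{=j}=\sum_{|I|=j}p_I$ and $p^{\le k}=\sum_{j\le k}p^{=j}$. We say that $p$ has degree at most $k$ if $p=p^{\le k}$. For $\rho\in[0,1]$ the noise operator is
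\[
T_\rho p(\xi)=\E\, p(\xi')=\sum_j\rho^jp^{=j}(\xi),
\]
where $\xi'$ arises from $\xi$ by resampling each coordinate independently with probability $1-\rho$.

The \emph{discrete Jacobian} $\partial p(\xi)$ is the matrix whose columns are
\[
p(\xi^{i\to\alpha})-\E_ip(\xi),\qquad 1\le i\le d,\ \alpha\in\Omega_i.
\]
We denote the corresponding unit vectors by $e_{i,\alpha}$. Given $k\in\N$, let $\Lambda=(\log d)^{2k}$ and define the closed convex set
\[
\mathcal K=\big\{p\text{ of degree at most }k:\ d^2\,\E_{\bmu}\|\partial p\|_\op^4\le\Lambda^4\big\}.
\]
The test mentioned in the introduction is based on the statistic
\begin{equation}\label{eq_W}
W_p(\xi)=\sum_{t=0}^{d-1}\frac{d^2}{d-t}\,\E\big\|\partial p(\xi_{I_t},Y_{I_t^c})\big\|_\op^4 ,
\end{equation}
where $I_t$ is a uniformly random set of $t$ coordinates and $Y\sim\bmu$ is independent of it. With $\ell=\sum_{j=1}^d1/j$ we have
\begin{equation}\label{eq_EW}
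\E_{\bmu}W_p\le\ell\Lambda^4\qquad\text{for }p\in\mathcal K.
\end{equation}

\subsection{Rounding the market data}\label{sec_round}
Let $\mu$ be a $b$-independent law on $[0,1]^n$ with $d$ blocks, so that $n/b\le d\le n$. Given $\eta\in(0,1/2)$, put
\[
Q=\lceil1/\eta\rceil,\qquad\lambda=\eta Q^{-b},\qquad k=\lceil\eta^{-1}\log(2/\eta)\rceil .
\]
Divide each coordinate into the intervals $[0,\frac1Q],(\frac1Q,\frac2Q],\dots,(\frac{Q-1}Q,1]$. This divides each block into at most $Q^b$ cells. Call a cell \emph{rare} if its probability is less than $\lambda$. The rare cells of a block have total probability at most $\eta$.

Let $\Omega_i$ be the set of centres of the other cells of block $i$. Define $\xi_i(x)$ as the centre of the cell containing block $i$ of $x$ if this cell is not rare, and as a fixed element of $\Omega_i$ otherwise. Then $\Omega\subseteq[0,1]^n$, and the law $\bmu$ of $\xi(x)$ is as in Section~\ref{sec_product}.

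\subsection{The algorithm}
Let $n=3N$ and $\eta=\eps/150$. Choose an orthonormal basis $\mathcal B$ of the real functions of degree at most $k$ on $\Omega$ such that each $\chi\in\mathcal B$ equals $\chi^{=j}$ for some $j=:\deg\chi$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Sample $M=d^{k+2}$ independent markets $\xi^{(1)},\dots,\xi^{(M)}$ from $\bmu$.
\item For each sampled $\xi=(K,\pi)$, find the minimizer $(a^*,h^*)$ of $f(\pi,a,h)+\eta|h|^2$ over $\Gamma(K)$. Record the label $Z^*(\xi)=(a^*/n,\,h^*/\sqrt n)$.
\item Form the damped estimate
\[
\widehat p=\sum_{\chi\in\mathcal B}(1-\eta)^{\deg\chi}\Big(\frac1M\sum_{j=1}^MZ^*(\xi^{(j)})\chi(\xi^{(j)})\Big)\chi ,
\]
and let $p$ be its projection onto $\mathcal K$ in $L^2(\bmu)$.
\item Use Lemma~\ref{lem_repair} to build a map $\Phi:\Omega\to\Omega$ which, for nearly all $\xi$, changes few coordinates and achieves $W_p(\Phi(\xi))\le5\ell\Lambda^4$.
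\item Return a network that computes $(u,v)=p(\Phi(\xi(x)))$ to precision $\eta$ and outputs
\begin{equation}\label{eq_output}
\big(nu+20\eta n,\ \operatorname{clip}(\sqrt n\,v)\big),
\end{equation}
where $\operatorname{clip}$ projects each coordinate onto $[0,1]$.
\end{enumerate}

\begin{prop}[The detector can be learned]\label{prop_algo}
In Theorem~\ref{thm_upper}, suppose that $\mu$ is $b$-independent. Then $M\le N^\kappa$, and with probability at least $1-1/N$ over the sample, Algorithm~1 returns a network with the stated size and failure probability.
\end{prop}

The payoffs and the prediction set enter only in step~(2), which is performed offline. We make no claim about the running time of that step.

\section{Approximation of optimal solutions of convex semi-infinite programs by small networks}\label{sec_csip}

\subsection{Setting}
Let $m\le n$ and $\underline a\le 0$, and let $\mathcal S$ be a nonempty index set. Let $g$ and $g_s$, $s\in\mathcal S$, be real functions on $[0,1]^n\times[0,1]^m$. For $x\in[0,1]^n$ put
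\[
\Gamma(x)=\big\{(a,y)\in[\underline a,\infty)\times[0,1]^m:\ a+g_s(x,y)\ge0\text{ for all }s\in\mathcal S\big\},
\]
and let $V(x)$ be the infimum of $f(x,a,y)=a+g(x,y)$ over $\Gamma(x)$.

\begin{asu}[Assumptions on $g$ and $g_s$]\label{asu_csip}~
\begin{itemize}
\item[(i)] The function $g$ is convex in $y$, and each $g_s$ is concave in $y$.
\item[(ii)] The functions $g$ and $g_s$ are $1$-Lipschitz in $(x,y)$ for the $\ell^1$ norm, and $|g_s|\le n$.
\end{itemize}
\end{asu}

\begin{thm}[A network of polynomial size provides feasible near-optimizers]\label{thm_csip}
Let $\eps\in(0,1/2)$, $b\in\N$, $\kappa=C\eps^{-1}\log(1/\eps)$, and $n\ge n_0(\eps,b)$. Let Assumption~\ref{asu_csip} hold, and let $\mu$ be a mixture of at most $n$ laws on $[0,1]^n$, each of which is $b$-independent. Then there is a network $\NN$ of size at most $n^\kappa$ such that, outside a set of $\mu$-measure at most $\exp(-n/(\log n)^\kappa)$,
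\begin{itemize}
\item[(i)] $\NN(x)\in\Gamma(x)$,
\item[(ii)] $f(x,\NN(x))\le V(x)+\eps n$.
\end{itemize}
\end{thm}

Theorem~\ref{thm_csip} rests on the following result, which does not involve optimization. Boolean circuits consist of binary AND gates and NOT gates, and their outputs are read as binary fixed-point numbers.

\begin{thm}[H\"older maps have small circuits outside a tiny set]\label{thm_holder}
Let $\lambda,\eta\in(0,1)$, $L\ge1$, $k\in\N$, and $d\ge d_0(\lambda,\eta,L,k)$. Let $(\Omega,\bmu)$ be as in Section~\ref{sec_product}. Let $Z$ map $\Omega$ to a Euclidean space of dimension at most $d^2$, and suppose that for all $\xi,\xi'\in\Omega$
\begin{equation}\label{eq_holder}
|Z(\xi)|\le2,\qquad|Z(\xi)-Z(\xi')|^2\le L\,\frac{d_H(\xi,\xi')}{d},\qquad\|Z-Z^{\le k}\|_2\le\eta .
\end{equation}
Then there is a Boolean circuit of size at most $d^{Ck}$ whose output $\widehat Z$ satisfies
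\[
\bmu\big(|\widehat Z-Z|>8\eta\big)\le\exp\big(-d/(\log d)^{16k+11}\big).
\]
Such a circuit can be constructed from $\bmu$ and any $p\in\mathcal K$ with $\|p-Z\|_2\le4\eta$.
\end{thm}

\begin{rem}[On the degree]
The second condition in \eqref{eq_holder} gives $\sum_jj\|Z^{=j}\|_2^2=\sum_i\|Z-\E_iZ\|_2^2\le L$. Hence the third condition is automatic for $k\ge L/\eta^2$. In Theorem~\ref{thm_csip}, convexity allows a smaller degree, and this yields the optimal exponent.
\end{rem}

\section{Proofs and auxiliary results}\label{sec_proofs}

We use the inequalities of Hoeffding, Azuma and Pinsker, the Gaussian Poincar\'e inequality and Gaussian concentration in their standard forms, see \cite{BLM}.

\subsection{Proofs of Section~\ref{sec_market}}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Take $n=3N$, $m=2N$, $y=h$, $g=f-a$ and $g_S=\mathcal I_S-a$. These functions are linear in $h$ and bounded by $N$ in absolute value. By Assumption~\ref{asu_payoff} they are $1$-Lipschitz in each coordinate. So Assumption~\ref{asu_csip} holds, and we apply Theorem~\ref{thm_csip} with $\eps/3$ and enlarge $C$.
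\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_robust}]
Let $F$ be the failure set. The data processing inequality for the map $\one_F$ gives $\KL(\nu|\mu)\ge\nu(F)\log(1/\mu(F))-\log2$.
\end{proof}

For the lower bounds we need to count the possible behaviours of networks with real weights.

\begin{lem}\label{lem_count}
Let $U\ge N$. Fix at most $e^U$ pairs $(x_j,A_j)$, where $x_j\in\R^{3N}$ and $A_j:\R^{1+2N}\to\R$ is affine. The networks of size at most $U$ produce at most $\exp(CU^3)$ different vectors $(\operatorname{sign}A_j(\NN(x_j)))_j$.
\end{lem}

\begin{proof}
We may assume that $U$ is an integer. All these networks fit into one architecture with $U$ ordered neurons, in which each neuron and each output sees the inputs and all earlier neurons. It has at most $20U^2$ parameters. For a fixed input and a fixed on/off pattern of the neurons, the $U$ pre-activations and the value of $A_j$ are polynomials of degree at most $U+1$ in the parameters. The signs of these at most $e^U2^U(U+1)$ polynomials determine the vector in question. By Warren's theorem, $s$ real polynomials of degree at most $D$ in $P$ variables have at most $(CsD)^P$ sign vectors \citep{Warren,GJ}. The claim follows.
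\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $q=\lfloor N/3\rfloor$, so that $N\le4q$ for large $N$. A set $\mathcal V\subseteq[-1,1]^{3q}$ with $0\in\mathcal V$ defines a market as follows. Each $v\in\mathcal V$ gives a scenario with $S_i=(1-v_i)/2$ for $i\le3q$ and $S_i=0$ for $i>3q$. The payoffs are $\Psi_i(S,K_i)=(S_i-K_i)^+$.

For $\sigma\in\{-1,1\}^q$ let $x(\sigma)$ be the market data with all strikes zero and
\[
\pi_i^+=\pi_i^-=\begin{cases}(1-\sigma_i)/2,&i\le q,\\ 1/2,&q<i\le3q,\\ 0,&i>3q.\end{cases}
\]
Let $\mu$ be the law of $x(\sigma)$ for uniform $\sigma$. It is $3$-independent.

Write the first $3q$ net positions $h_i^+-h_i^-$ as $w=(y,z,t)$ with $y,z,t\in\R^q$. Payoff minus price in scenario $v$ equals $\frac12(\langle\sigma,y\rangle-\langle w,v\rangle)$. Hence a feasible strategy satisfies $w\in[-1,1]^{3q}$ and
\begin{equation}\label{eq_profit}
-2f\le\langle\sigma,y\rangle-\langle w,v\rangle\qquad\text{for all }v\in\mathcal V.
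\end{equation}
Conversely, suppose that $w=(\sigma,z,t)\in[-1,1]^{3q}$ satisfies $\langle w,v\rangle\le0$ on $\mathcal V$. With cash $-\frac12\sum_iw_i$ it is feasible and has price $-q/2$. If such a $w$ exists, an $\eps$-accurate output at $x(\sigma)$ therefore satisfies
\begin{equation}\label{eq_accurate}
-2f\ge(1-8\eps)q .
\end{equation}

\emph{Proof of (i), step 1: a random market.} Put $\delta=16\eps$ and $\beta=\delta^{2/3}$. Let $k$ be the largest even integer not exceeding $\log(1/\delta)/(20\delta)$. For small $\eps_0$ we have
\begin{equation}\label{eq_small}
k\ge8,\qquad(1-2\delta)^k\ge\delta^{1/5}\ge2e\,\delta^{1/3},\qquad\tfrac12\delta^{-1/3}\ge1+\log(e/\delta).
\end{equation}
Let $\phi(\sigma)=(\sigma/\sqrt q)^{\otimes k}$, let $G_1,\dots,G_q$ be independent standard Gaussian vectors in $\R^{q^k}$, and put
\[
R(\sigma)=\big(\sin\langle G_l,\phi(\sigma)\rangle\big)_{l=1}^q\in[-1,1]^q .
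\]
Call $\sigma$ \emph{good} if
\begin{equation}\label{eq_good}
\langle\sigma,\sigma'\rangle-\beta\langle R(\sigma),R(\sigma')\rangle\le(1-\delta)q\qquad\text{for all }\sigma'\in\{-1,1\}^q .
\end{equation}
Let $\mathcal V$ consist of $0$ and the vectors $v_\sigma=(\sigma,-\beta R(\sigma),-(1-\delta)\one)$ for good $\sigma$, where $\one=(1,\dots,1)$.

For every $\sigma'$, the position $(\sigma',R(\sigma'),\one)$ has nonpositive inner product with all of $\mathcal V$. So \eqref{eq_accurate} applies at every point. If $\sigma$ is good, then \eqref{eq_profit} with $v_\sigma$ gives $-2f\le\beta\langle R(\sigma),z\rangle+(1-\delta)q$. An $\eps$-accurate output at a good $\sigma$ must thus satisfy
\begin{equation}\label{eq_corr}
\langle R(\sigma),z\rangle\ge\delta q/2 .
\end{equation}

\emph{Step 2: most points are good.} Fix $\sigma,\sigma'$ at Hamming distance $sq$, and put $\bar s=\max\{s,\delta\}$. Then $\langle R(\sigma),R(\sigma')\rangle$ is a sum of $q$ independent variables in $[-1,1]$. Each has mean $e^{-1}\sinh((1-2s)^k)\ge e^{-1}(1-2s)^k\geq 0$. The inequality in \eqref{eq_good} fails only if this sum lies below its mean by at least
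\[
q\Big(\frac{(1-2s)^k}{e}+\frac{2s-\delta}{\beta}\Big)\ge\frac{q\bar s}{\beta}.
\]
The last bound is clear for $s\ge\delta$ and follows from \eqref{eq_small} for $s<\delta$. By Hoeffding's inequality, this event has probability at most $\exp(-q\bar s\,\delta^{-1/3}/2)$. At most $\exp(q\bar s\log(e/\delta))$ points lie at distance $sq$ from $\sigma$. By \eqref{eq_small}, $\sigma$ is therefore good with probability at least $1-(q+1)e^{-\delta q}$. So with probability tending to one, all but a fraction $1/q$ of the points are good.

\emph{Step 3: small networks do not correlate with $R$.} Fix a function $\zeta:\{-1,1\}^q\to[-1,1]^q$ and put $\Theta_\zeta=\E_\sigma|\langle R(\sigma),\zeta(\sigma)\rangle|$. The coordinates of $R(\sigma)$ are independent and centred, so $\E\Theta_\zeta\le\sqrt q$.

The matrix $\E_\sigma\phi(\sigma)\phi(\sigma)^\top$ has the same nonzero eigenvalues as $(2^{-q}\langle\phi(\sigma),\phi(\sigma')\rangle)_{\sigma,\sigma'}$. The latter has nonnegative entries and constant row sums
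\[
\vartheta=\E_\sigma\big(\langle\sigma,\one\rangle/q\big)^k\le(k/q)^{k/2},
\]
so its norm is $\vartheta$. Replacing $(G_l)$ by $(G_l')$ therefore changes $\Theta_\zeta$ by at most
\[
\sum_l\E_\sigma|\langle G_l-G_l',\phi(\sigma)\rangle|\le\sqrt{q\vartheta}\,\Big(\sum_l|G_l-G_l'|^2\Big)^{1/2}.
\]
By Gaussian concentration, $\Theta_\zeta>2\sqrt q$ has probability at most $\exp(-\frac12(q/k)^{k/2})$.

Given a network, define $\zeta(\sigma)$ by clipping its position $z$ at $x(\sigma)$ to $[-1,1]^q$ and rounding down to multiples of $1/q$. This function is determined by $2^qq(2q+1)$ signs as in Lemma~\ref{lem_count}. Hence the networks of size at most $N^{k/7}$ produce at most $\exp(CN^{3k/7})$ functions $\zeta$.

Since $3/7<1/2$, for large $N$ there is a realization of $R$ for which the conclusion of step~2 holds and $\Theta_\zeta\le2\sqrt q$ for all these functions. In that market, \eqref{eq_corr} and Markov's inequality show that each such network is $\eps$-accurate with probability at most
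\[
\frac1q+\frac{2\sqrt q}{\delta q/2-1}\le N^{-1/3}.
\]
Finally, $k/7\ge c\eps^{-1}\log(1/\eps)$.

\emph{Proof of (ii).} Draw $M=\lfloor e^{q/16}\rfloor$ independent uniform points $\sigma^1,\dots,\sigma^M$. Let $\mathcal V$ consist of $0$ and the vectors $(\sigma^j,0,-\frac12\one)$. With a network associate the set $D$ of those $\sigma$ at which its output satisfies $-2f>q/2$. This set does not depend on $\mathcal V$.

By Lemma~\ref{lem_count}, the networks of size at most $e^{N/200}$ produce at most $\exp(Ce^{3q/50})$ sets $D$. A fixed set of density at least $1/4$ misses all $\sigma^j$ with probability at most $(3/4)^M$. As $3/50<1/16$, we can fix the $\sigma^j$ so that each of these sets with density at least $1/4$ contains one of them.

By Hoeffding's inequality, a fraction at least $1-Me^{-q/8}\ge3/4$ of all $\sigma$ satisfy $\langle\sigma,\sigma^j\rangle\le q/2$ for every $j$. For these, the position $(\sigma,0,\one)$ shows that \eqref{eq_accurate} applies. If a network of the given size is $\frac1{20}$-accurate with probability at least $1/2$, its set $D$ thus has density at least $1/4$ and contains some $\sigma^j$. By \eqref{eq_profit}, every feasible strategy at $x(\sigma^j)$ has $-2f\le q/2$. So the output is infeasible at this point, which has probability $2^{-q}$.
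\end{proof}

\subsection{Proofs of Sections~\ref{sec_algo} and~\ref{sec_csip}}
We first show that $\mathcal K$ contains a good approximation of $Z$. Next we show that such an approximation is accurate at nearly all points where $W_p$ is small, and then that nearly every point can be moved efficiently to such a point.

\subsubsection{Auxiliary results}
In this part $Z$ is as in Theorem~\ref{thm_holder}, and $d$ is large in terms of $\lambda,\eta,L,k$.

\begin{lem}\label{lem_smooth}
There are a constant $C_1=C_1(\lambda,\eta,L)$ and a function $\widetilde Z$ on $\Omega$ such that $|\widetilde Z-Z|\le\eta$ and $\|\partial\widetilde Z\|_\op\le C_1/\sqrt d$ everywhere.
\end{lem}

\begin{proof}
Embed $\Omega$ by $e(\xi)=\sum_ie_{i,\xi_i}$ into a Euclidean space of dimension at most $d/\lambda$. Then $|e(\xi)-e(\xi')|^2=2d_H(\xi,\xi')$. By Kirszbraun's extension theorem there is a $\sqrt{L/d}$-Lipschitz map $F$ on this space with $F\circ e=Z$. Let $G$ be a standard Gaussian vector, and put
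\[
\tau=\eta\sqrt{\lambda/L},\qquad\widetilde Z(\xi)=\E F(e(\xi)+\tau G).
\]
Then $|\widetilde Z-Z|\le\sqrt{L/d}\,\tau\sqrt{d/\lambda}=\eta$.

Fix $\xi$ and a unit vector $w$, and let $\varphi=\langle w,F(e(\xi)+\tau G)\rangle$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\varphi\le\tau^2L/d\le1/d$. For each $i$, choose $\alpha_i\in\Omega_i$ to maximize the absolute value of
\[
c_i=\big\langle w,\widetilde Z(\xi^{i\to\alpha_i})-\widetilde Z(\xi)\big\rangle .
\]
Put $u_i=(e_{i,\alpha_i}-e_{i,\xi_i})/\tau$ and $\psi_i=\exp(\langle u_i,G\rangle-|u_i|^2/2)-1$. Shifting the Gaussian by $u_i$ shows that $c_i=\E[\varphi\psi_i]$. The $\psi_i$ are independent and centred, with variance at most $e^{2/\tau^2}$. Bessel's inequality gives $\sum_ic_i^2\le e^{2/\tau^2}/d$.

The entry $(i,\alpha)$ of $\partial\widetilde Z(\xi)^\top w$ is at most $2|c_i|$ in absolute value. Hence $|\partial\widetilde Z(\xi)^\top w|^2\le4e^{2/\tau^2}/(\lambda d)$.
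\end{proof}

\begin{lem}\label{lem_poly}
The function $\widetilde p=\widetilde Z^{\le k}$ belongs to $\mathcal K$. Moreover, $\|\widetilde p-Z^{\le k}\|_2\le\eta$ and $\|\widetilde p-Z\|_2\le2\eta$.
\end{lem}

\begin{proof}
The two norm bounds follow from Lemma~\ref{lem_smooth} and \eqref{eq_holder}, because truncation is an orthogonal projection.

Put $J=\partial\widetilde Z$. Column $(i,\alpha)$ of $\partial(\widetilde Z_I)$ vanishes if $i\notin I$. If $i\in I$, it equals $\widetilde Z_I(\xi^{i\to\alpha})$, which is a component with index set $I\setminus\{i\}$. Hence $\partial\widetilde p=J^{\le k-1}$.

For matrix-valued functions write $\|H\|_*=(\E_{\bmu}\|H\|_\op^4)^{1/4}$. The general hypercontractivity theorem \citep[Chapter~10]{OD} states that $T_{\rho_0}$ is a contraction from $L^2(\bmu)$ to $L^4(\bmu)$ for $\rho_0=\lambda^{1/4}/\sqrt3$. By Minkowski's inequality this extends to functions with values in a Euclidean space, and so to matrices with the Frobenius norm. The matrix $J$ has at most $d^2$ rows, so its Frobenius norm is at most $d\cdot C_1/\sqrt d$.

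Let $D=\lceil\log_2d\rceil$ and $P(\rho)=\sum_{j\le D}\rho^jJ^{=j}$. For $0\le\rho\le\rho_0/2$ we get
\[
\|T_\rho J-P(\rho)\|_*=\big\|T_{\rho_0}T_{\rho/\rho_0}(J-J^{\le D})\big\|_*\le2^{-D}d\,\frac{C_1}{\sqrt d}\le\frac{C_1}{\sqrt d}.
\]
Also $\|T_\rho J\|_*\le C_1/\sqrt d$, since $T_\rho$ is an average. Thus $\|P(\rho)\|_*\le2C_1/\sqrt d$ on $[0,\rho_0/2]$.

A.~A.~Markov's inequality states that, on an interval of length $l$, the supremum of the derivative of a polynomial of degree at most $D$ is at most $2D^2/l$ times the supremum of the polynomial, both in absolute value. By applying linear functionals, it extends to coefficients in a normed space. Iterating it gives, for $j\leq D$,
\[
\|J^{=j}\|_*=\frac{\|P^{(j)}(0)\|_*}{j!}\le\Big(\frac{4D^2}{\rho_0}\Big)^j\frac{2C_1}{\sqrt d}.
\]
Summing over $j\le k-1$ yields $\|\partial\widetilde p\|_*\le(\log d)^{2k}/\sqrt d$ for large $d$.
\end{proof}

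The next lemma is the key estimate. It transports any law of small relative entropy to $\bmu$ along a path on which the Jacobian of $p$ is controlled by $W_p$.

\begin{lem}\label{lem_transport}
Let $p$ be a vector-valued function on $\Omega$, and let $\nu$ be a law on $\Omega$ with $\KL(\nu|\bmu)\le\theta d$, where $\theta\le1$. Then there is a coupling of $X\sim\nu$ and $Y\sim\bmu$ with
\[
\E\,d_H(X,Y)\le\sqrt\theta\,d,\qquad\E|p(X)-p(Y)|\le\frac3\lambda\big(\theta\,\ell\,\E_\nu W_p\big)^{1/4}.
\]
\end{lem}

\begin{proof}
Draw $Y\sim\bmu$ and an independent uniform ordering $i_1,\dots,i_d$ of the coordinates. Let $I_t=\{i_1,\dots,i_t\}$. We construct $X$ in this order.

Suppose that $X_{I_t}$ has been chosen. For $i\notin I_t$, let $\nu_{t,i}$ be the conditional law of coordinate $i$ under $\nu$ given these values, and let $\delta_{t,i}$ be its total variation distance from $\bmu_i$. Fix a coupling of $\nu_{t,i}$ and $\bmu_i$ that disagrees with probability $\delta_{t,i}$. For $i=i_{t+1}$, draw $X_i$ from this coupling conditionally on $Y_i$, using fresh randomness.

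Given the ordering, $X_{I_t}$ is independent of $Y_{I_t^c}$. It follows by induction that $X$ has law $\nu$ given the ordering. The hybrid points $H_t=(X_{I_t},Y_{I_t^c})$ satisfy $H_0=Y$ and $H_d=X$. Moreover, $H_t$ has the law of the argument of $\partial p$ in \eqref{eq_W} when $\xi\sim\nu$. With $J_t=\|\partial p(H_t)\|_\op$ and $w=\E_\nu W_p$, we thus have $\sum_{t<d}\E J_t^4/(d-t)=w/d^2$. Consequently
\begin{equation}\label{eq_J}
\sum_{t<d}\E J_t^4\le\frac wd,\qquad\sum_{t<d}\frac{\E J_t^2}{d-t}\le\frac{\sqrt{\ell w}}{d},
\end{equation}
where the second bound uses the Cauchy--Schwarz inequality.

Let $\mathcal F_t$ be generated by the whole of $Y$, by $i_1,\dots,i_t$, and by $X_{I_t}$. Given $\mathcal F_t$, the index $i_{t+1}$ is uniform on $I_t^c$. Pinsker's inequality and the chain rule for relative entropy give
\begin{equation}\label{eq_pinsker}
\sum_{t<d}\E\,\frac1{d-t}\sum_{i\notin I_t}\delta_{t,i}^2=\sum_{t<d}\E\,\delta_{t,i_{t+1}}^2\le\frac{\theta d}2 .
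\end{equation}
Since $\E\,d_H(X,Y)=\sum_t\E\,\delta_{t,i_{t+1}}$, the first claim follows by the Cauchy--Schwarz inequality.

Let $\omega_{t,i}$ be the probability that $X_i\ne Y_i$, given $\mathcal F_t$ and $i_{t+1}=i$. Each value of $Y_i$ has probability at least $\lambda$, so $\omega_{t,i}\le\delta_{t,i}/\lambda$. Define $\beta_t\ge0$ by $\beta_t^2=(d-t)^{-1}\sum_{i\notin I_t}\omega_{t,i}^2$. By \eqref{eq_pinsker},
\begin{equation}\label{eq_beta}
\sum_{t<d}\E\beta_t^2\le\frac{\theta d}{2\lambda^2}.
\end{equation}
The increments of $p$ along the path are
\[
\Delta_t=p(H_{t+1})-p(H_t)=\partial p(H_t)\,(e_{i,X_i}-e_{i,Y_i}),\qquad i=i_{t+1},
\]
and $H_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$ and $i_{t+1}=i$, the mean of $e_{i,X_i}-e_{i,Y_i}$ has squared norm at most $2\omega_{t,i}^2$. For different $i$ these means are orthogonal. Therefore
\[
\big|\E[\Delta_t\mid\mathcal F_t]\big|\le\frac{\sqrt2\,J_t\beta_t}{\sqrt{d-t}},\qquad
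\E\big[|\Delta_t|^2\mid\mathcal F_t\big]\le\frac{2J_t^2}{d-t}\sum_{i\notin I_t}\omega_{t,i}\le2J_t^2\beta_t .
\]
By \eqref{eq_J}, \eqref{eq_beta} and the Cauchy--Schwarz inequality,
\[
\sum_{t<d}\E\big|\E[\Delta_t\mid\mathcal F_t]\big|\le\frac{(\ell w)^{1/4}\sqrt\theta}{\lambda},\qquad
\sum_{t<d}\E|\Delta_t|^2\le\frac{\sqrt{2w\theta}}{\lambda}.
\]
The differences $\Delta_t-\E[\Delta_t\mid\mathcal F_t]$ are orthogonal in $L^2$. Hence
\[
\E|p(X)-p(Y)|\le\frac{(\ell w)^{1/4}\sqrt\theta}{\lambda}+\frac{(2w\theta)^{1/4}}{\sqrt\lambda}\le\frac3\lambda(\theta\ell w)^{1/4}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor_test}
Let $\|p-Z\|_2\le4\eta$ and $\theta=(\log d)^{-8k-3}$. Then the set
\[
E=\big\{\xi:\ W_p(\xi)\le5\ell\Lambda^4,\ |p(\xi)-Z(\xi)|>6\eta\big\}
\]
satisfies $\bmu(E)\le e^{-\theta d}$.
\end{cor}

\begin{proof}
Otherwise $\nu=\bmu(\,\cdot\mid E)$ has $\KL(\nu|\bmu)\le\theta d$. With the coupling of Lemma~\ref{lem_transport},
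\begin{align*}
6\eta&\le\E|p(X)-p(Y)|+\E|p(Y)-Z(Y)|+\E|Z(Y)-Z(X)|\\
&\le\frac3\lambda\big(5\theta\ell^2\Lambda^4\big)^{1/4}+4\eta+\big(L\sqrt\theta\big)^{1/2}.
\end{align*}
Since $\theta\ell^2\Lambda^4\le4/\log d$, this is impossible for large $d$.
\end{proof}

\begin{lem}\label{lem_repair}
Let $B\subseteq\Omega$ satisfy $\bmu(B)\ge3/4$, and suppose that a circuit of size $s\geq 1$ decides membership in $B$. For every integer $1\le r\le d$ there is a map $\Phi:\Omega\to\Omega$, computed by a circuit of size at most $s\,d^C$, with
\[
\bmu\big(\{\xi:\ \Phi(\xi)\notin B\ \text{ or }\ d_H(\xi,\Phi(\xi))>r\}\big)\le2\exp\Big(-\frac{\lambda^2r^2}{72d}\Big).
\]
\end{lem}

\begin{proof}
For a prefix $u\in\Omega_1\times\dots\times\Omega_i$, let $P(u)$ be the conditional probability of $B$ given $u$. Let $\widetilde P(u)$ be the frequency of $B$ among the completions of $u$ by $d^4$ sample points from $\bmu$. There are at most $(d+1)\lambda^{-d}$ prefixes. By Hoeffding's inequality we can fix the sample so that $|\widetilde P-P|\le1/(2r)$ for all of them.

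We define $\zeta=\Phi(\xi)$ one coordinate at a time. If
\[
\max_{\alpha\in\Omega_i}\widetilde P(\zeta_{<i},\alpha)\ge\widetilde P(\zeta_{<i})+2/r,
\]
we \emph{intervene} and let $\zeta_i$ be the first maximizer. Otherwise we put $\zeta_i=\xi_i$. This can be done by a circuit of the stated size.

Let $\xi\sim\bmu$ and $D_i=P(\zeta_{\le i})-P(\zeta_{<i})$. Whether we intervene at step $i$ depends only on $\xi_{<i}$. If we do, then $D_i\ge1/r$. If we do not, then $D_i$ has conditional mean zero and is at most $3/r$ for every value of $\xi_i$, so that $|D_i|\le3/(\lambda r)$.

By Azuma's inequality, the sum of the $D_i$ over the steps without intervention is at least $-1/2$, except with the stated probability. In that case
\[
\one_B(\zeta)=\bmu(B)+\sum_iD_i\ge\frac14+\frac{\#\{\text{interventions}\}}{r}.
\]
Hence $\zeta\in B$, and there are at most $r$ interventions.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_holder}}
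\begin{proof}
Let $p\in\mathcal K$ satisfy $\|p-Z\|_2\le4\eta$. Such a function exists by Lemma~\ref{lem_poly}. We use that a polynomial-time computation on hard-wired data can be performed by a circuit of polynomial size \citep[Chapter~6]{AB}.

As $\|p\|_2\le6$, each component satisfies $|p_I|\le6\lambda^{-k/2}$ everywhere. So $p$ is given by tables with at most $d^{Ck}$ bounded entries. The entries of $p(\xi)$ and $\partial p(\xi)$ are sums of table entries. The operator norm of a rational matrix can be approximated in time polynomial in its description and in the number of digits required. Hence circuits of size $d^{Ck}$ compute $p$ and $d^2\|\partial p\|_\op^4$ to precision $1/(4d)$, and both quantities are bounded by $d^{Ck}$.

By Hoeffding's inequality and a union bound over the at most $\lambda^{-d}$ points of $\Omega$, we may replace each expectation in \eqref{eq_W} by an average over $d^{Ck}$ fixed samples, changing each term by at most $1/(4d)$ for all $\xi$. Thus a circuit of size $d^{Ck}$ computes $W_p$ with error at most $1/2$. By comparing the result with a threshold, it decides a set $B$ with
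\[
\{W_p\le4\ell\Lambda^4\}\subseteq B\subseteq\{W_p\le5\ell\Lambda^4\}.
\]
By \eqref{eq_EW} and Markov's inequality, $\bmu(B)\ge3/4$.

Apply Lemma~\ref{lem_repair} with $r=\lfloor d/(\log d)^{8k+5}\rfloor$, and let $\widehat Z(\xi)$ be $p(\Phi(\xi))$ computed to precision $\eta$. This is a circuit of size $d^{Ck}$.

Let $E$ and $\theta$ be as in Corollary~\ref{cor_test}, and let $E_r$ be the set of points within distance $r$ of $E$. The ball of radius $r$ about a point $\xi$ has measure at most $\binom dr\lambda^{-r}\bmu(\{\xi\})$. Hence, for large $d$,
\[
\bmu(E_r)\le(d/\lambda)^re^{-\theta d}\le e^{-\theta d/2}.
\]
Suppose that $\xi\notin E_r$, $\Phi(\xi)\in B$ and $d_H(\xi,\Phi(\xi))\le r$. Then $\Phi(\xi)\in B\setminus E$, so
\[
|\widehat Z(\xi)-Z(\xi)|\le\eta+6\eta+\sqrt{Lr/d}\le8\eta .
\]
The remaining points have measure at most
\[
e^{-\theta d/2}+2\exp\big(-\lambda^2r^2/(72d)\big)\le\exp\big(-d/(\log d)^{16k+11}\big).\qedhere
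\]
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm_csip} and Proposition~\ref{prop_algo}}
\begin{proof}[Proof of Theorem~\ref{thm_csip}]
Put $\eta=\eps/50$. In steps 1 to 3 we assume that $\mu$ is $b$-independent and use the notation of Section~\ref{sec_round}.

\emph{Step 1: a H\"older selection.} The least admissible value of $a$ is
\[
A(x,y)=\max\Big\{\underline a,\ \sup_{s\in\mathcal S}\big(-g_s(x,y)\big)\Big\}\in[-n,n].
\]
It is convex in $y$ and $1$-Lipschitz for the $\ell^1$ norm. We have $V(x)=\min_y(A+g)(x,y)$, so $V$ is $2$-Lipschitz.

Let $y^*(x)$ minimize $F_x(y)=(A+g)(x,y)+\eta|y|^2$ over $[0,1]^m$, and let $a^*(x)=A(x,y^*(x))$. Then
\begin{equation}\label{eq_nearopt}
a^*(x)+g(x,y^*(x))\le V(x)+\eta n .
\end{equation}
For $y=y^*(x)$ and $y'=y^*(x')$, strong convexity gives
\[
2\eta|y-y'|^2\le F_x(y')-F_x(y)+F_{x'}(y)-F_{x'}(y')\le4\|x-x'\|_1 .
\]
With $t=\|x-x'\|_1/n\le1$, it follows that $|y-y'|/\sqrt n\le\sqrt{2t/\eta}$ and
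\[
|a^*(x)-a^*(x')|/n\le t+\sqrt{2t/\eta}\le2\sqrt{2t/\eta}.
\]
Hence $Z^*=(a^*/n,\,y^*/\sqrt n)$ satisfies $|Z^*|^2\le2$ and $|Z^*(x)-Z^*(x')|^2\le10t/\eta$. On $\Omega$ this is the second condition in \eqref{eq_holder}, with $L=10b/\eta$.

Let $Z=T_{1-\eta}Z^*$ on $\Omega$. It satisfies the same two bounds, as one sees by using the same resampling at both points. Moreover,
\[
\|Z-Z^{\le k}\|_2\le\sqrt2(1-\eta)^{k+1}\le\eta .
\]
For large $n$ we have $1+m\le d^2$, so Theorem~\ref{thm_holder} provides a circuit $\widehat Z$.

\emph{Step 2: approximations of $Z$ give feasible near-optimizers.} Suppose that $x\in[0,1]^n$, $\xi\in\Omega$ and $(u,v)\in\R^{1+m}$ satisfy
\begin{equation}\label{eq_close}
\|x-\xi\|_1\le3\eta n,\qquad|(u,v)-Z(\xi)|\le8\eta .
\end{equation}
Let $\xi'$ be the resampled point in the definition of $T_{1-\eta}$, so that $\E\|x-\xi'\|_1\le4\eta n$. Put $\bar a=\E a^*(\xi')$ and $\bar y=\E y^*(\xi')$. Convexity, the Lipschitz bounds and \eqref{eq_nearopt} give
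\begin{align*}
A(x,\bar y)&\le\E A(x,y^*(\xi'))\le\bar a+4\eta n,\\
\bar a+g(x,\bar y)&\le\E\big[a^*(\xi')+g(\xi',y^*(\xi'))\big]+4\eta n\le\E V(\xi')+5\eta n\le V(x)+13\eta n .
\end{align*}
Let $(a,y)$ be given by \eqref{eq_output}. By \eqref{eq_close}, $|nu-\bar a|\le8\eta n$ and $\|y-\bar y\|_1\le8\eta n$. Therefore
\[
A(x,y)\le\bar a+12\eta n\le a,\qquad a+g(x,y)\le\bar a+g(x,\bar y)+36\eta n\le V(x)+\eps n .
\]
Thus $(a,y)$ has properties (i) and (ii).

\emph{Step 3: the exceptional set.} By Hoeffding's inequality, the blocks of $x$ that fall in rare cells contain at most $2\eta n$ coordinates in total, except with probability $\exp(-2\eta^2n/b)$. When this bound holds, $\|x-\xi(x)\|_1\le3\eta n$.

Call the $Q^n$ products of coordinate intervals \emph{boxes}. We have obtained a circuit of size $n^{Ck}$ that reads the box containing $x$ and computes $(u,v)=\widehat Z(\xi(x))$. Condition \eqref{eq_close} holds with $\xi=\xi(x)$ outside a union of boxes of measure at most
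\[
\delta_n=\exp\big(-n/(\log n)^{16k+12}\big),
\]
provided $n$ is large.

\emph{Step 4: mixtures.} Let $\mu$ be a mixture of at most $n$ laws $\mu_j$, and build the circuit of step~3 for each of them. Given a box $R$, compute the products $\mu_j(R)$ with absolute error at most $(eQ)^{-n}$, and run the circuit of an index $j(R)$ with the largest computed value. The total size is still $n^{Ck}$, and
\[
\mu(R)\le\mu_{j(R)}(R)+2(eQ)^{-n}.
\]
Hence the boxes that are exceptional for the selected circuit have $\mu$-measure at most $n\delta_n+2e^{-n}$.

\emph{Step 5: the network.} The box containing $x$ is encoded by the bits $\one_{\{x_i>l/Q\}}$. Such a bit equals
\[
\gamma^{-1}\big((x_i-l/Q)^+-(x_i-l/Q-\gamma)^+\big)
\]
unless $l/Q<x_i<l/Q+\gamma$. Choose $\gamma>0$ so small that these strips have total $\mu$-measure at most $e^{-n}$.

On bits $s,s'$, the functions $(s+s'-1)^+$, $(1-s)^+$ and $s^+$ compute AND, NOT and the identity. Placing one gate in each layer and copying all earlier bits turns the circuit into a ReLU network of size $n^{Ck}$. The pair $(u,v)$ is an affine function of the output bits, and one more hidden layer computes \eqref{eq_output}.

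This network satisfies (i) and (ii) outside a set of measure at most $n\delta_n+3e^{-n}$. Since $k\le C\eps^{-1}\log(1/\eps)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_algo}]
We use the preceding proof with $n=3N$ and accuracy $\eps/3$. The labels in Algorithm~1 are values of $Z^*$, and $\widehat p$ is an unbiased estimate of $Z^{\le k}$. Since $|Z^*|^2\le2$,
\[
\E\|\widehat p-Z^{\le k}\|_2^2\le\frac{2|\mathcal B|}{M}\le\frac{2(1+d/\lambda)^k}{d^{k+2}}.
\]
For large $N$, Markov's inequality gives $\|\widehat p-Z^{\le k}\|_2\le\eta$ with probability at least $1-1/N$.

The projection onto $\mathcal K$ is nonexpansive and fixes the function $\widetilde p$ of Lemma~\ref{lem_poly}. On the above event, $\|p-\widetilde p\|_2\le\|\widehat p-\widetilde p\|_2\le2\eta$, and so $\|p-Z\|_2\le4\eta$. Thus $p$ can be used in Theorem~\ref{thm_holder}, and steps (4) and (5) of the algorithm produce the network constructed above. Finally, $M\le(3N)^{k+2}\le N^\kappa$.
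\end{proof}

\end{document}
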